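# Plug-and-play without spurious stationary points: the restoration capacity of a proximal denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for Plug-and-Play (PnP) with a proximal denoiser deliver a stationary point of a nonconvex functional $\lambda f+\phi$. They do not say whether this point is close to the unknown image. We determine when *every* stationary point is an accurate reconstruction. For $m$ Gaussian measurements, this holds as soon as the entropy of the denoiser is below $mC(\lambda)$, for an explicit function $C$ that cannot be increased at any $\lambda$. This capacity vanishes on the classical range of regularization parameters, and grows to half a bit per measurement when $\lambda$ is unconstrained. We also find the sharp threshold in terms of Gaussian width. Below these thresholds, an averaged PnP iteration with a Lipschitz denoiser reaches the statistical accuracy at a linear rate from any initialization. With decreasing noise levels, the same capacity is achieved for arbitrary compactly supported priors. Finally, under a restricted isometry condition, all stationary points obtained with the MMSE denoiser nearly attain the Bayes risk.

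## 1 Introduction

We consider the recovery of an image $x^*\in\mathbb R^n$ from $y=Ax^*+\xi\in\mathbb R^m$, where $m$ may be much smaller than $n$. The reconstruction is a stationary point of

$$F(x)=\lambda f(x)+\phi(x),\qquad f(x)=\tfrac12\|Ax-y\|^2. \tag{1}$$

The regularizer $\phi$ is nonconvex and is known through a denoiser $D=\operatorname{Prox}_\phi$. We write $L_f=\|A\|^2$.

**Plug-and-Play algorithms.** PnP methods [2] insert a denoiser in a splitting scheme. Their fixed points are the stationary points of (1) when the denoiser is a proximal operator. This is the case for minimum mean squared error (MMSE) denoisers [4] and for suitably constrained gradient-step denoisers [3, 5].

Since the stepsize of the denoiser cannot be changed, the classical convergence theory requires $\lambda L_f<2$. Hurault, Chambolle, Leclaire and Papadakis [1] observed that this restriction degrades what they call the restoration capacity of the method, and they enlarged the admissible range of $\lambda$. An inexact scheme for arbitrary $\lambda$ is given in [6].

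Two questions remain. Is the stationary point returned by these algorithms a good reconstruction? And how does the answer depend on $\lambda$?

**Recovery guarantees.** Recovery results for projected gradient and PnP schemes usually show that a particular iteration contracts under a restricted isometry or eigenvalue condition [7–11]. See also [12] for recent guarantees with MMSE and neural denoisers. Stationary points have been controlled for specific models: separable sparsity penalties [13], sparse stationary points of quadratic envelopes [14], and random expansive generators [15].

Sharp thresholds are known for convex regularizers [16], and state evolution describes the trajectory of message passing [17]. For arbitrary priors, posterior sampling succeeds with a number of measurements proportional to a covering entropy [18], provided that one can sample the posterior. We know of no earlier sharp threshold for all stationary points of (1) with a general denoiser.

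### Contributions and outline

Let $A$ have independent $\mathcal N(0,1/m)$ entries. Our main result is that the restoration capacity, in nats per measurement, is

$$C(\lambda)=\begin{cases}0,&0<\lambda\le\frac12,\\[2pt] \frac12\left(\ln(2\lambda)-1+\frac1{2\lambda}\right),&\frac12\le\lambda\le1,\\[2pt] \frac12\left(\ln2-\frac1{2\lambda}\right),&\lambda\ge1.\end{cases} \tag{2}$$

Below this rate, all stationary points are accurate, whatever the geometry of the image model. Above it, there are models whose exact MMSE denoiser has spurious local minimizers. For $m\le n$ we have $L_f\approx(1+\sqrt{n/m})^2\ge4$, so the range $\lambda L_f<2$ has capacity zero.

In Section 2, we collect definitions and Gaussian inequalities.

In Section 3, we attach an entropy to any proximal denoiser.

In Section 4, we give a deterministic margin condition under which all stationary points are accurate and an averaged PnP iteration succeeds from any initialization.

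In Section 5, we prove (2) and its counterpart for the Gaussian width (Theorems 2–4).

In Section 6, we specialize to MMSE denoisers. We achieve the capacity for arbitrary priors by decreasing the noise level, and we compare all stationary points with the Bayes estimator.

## 2 Definitions and useful properties

### 2.1 Definitions

The letter $K$ denotes absolute constants, and $\mathbb B(x,r)$ is a closed ball. A *Gaussian operator* has independent $\mathcal N(0,1/m)$ entries. This normalization, for which $\mathbb E\|Ax\|^2=\|x\|^2$, fixes the scale of $\lambda$. Neither $x^*$ nor the denoiser depends on $A$.

**Definition 1 (Proximal denoiser).** Let $g:\mathbb R^n\to[0,\infty)$ be $\mathcal C^1$ and such that $h=\frac12\|\cdot\|^2-g$ is convex. The associated denoiser and regularizer are
$$D=\operatorname{Id}-\nabla g=\nabla h,\qquad \phi=h^*-\tfrac12\|\cdot\|^2 .$$

This class contains the denoisers of [1], for which $\nabla g$ is a contraction. The Fenchel–Young inequality reads

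$$B(x,z):=h^*(x)+h(z)-\langle x,z\rangle=\phi(x)+\tfrac12\|z-x\|^2-g(z)\ge0, \tag{3}$$

with equality if and only if $x=D(z)$. Thus $D=\operatorname{Prox}_\phi$ and $\phi\ge g\ge0$. If $D$ is $L_D$-Lipschitz, then $h^*$ is strongly convex and $B(x,z)\ge\|x-D(z)\|^2/(2L_D)$.

**Stationary points.** The limiting subdifferential of $\phi$ is $\partial h^*-\operatorname{Id}$. Hence $0\in\partial F(x)$ if and only if $x=D(x-\lambda\nabla f(x))$. Equivalently, $x=D(z)$ for a zero $z$ of the residual

$$v(z)=z-D(z)+\lambda\nabla f(D(z)). \tag{4}$$

### 2.2 Useful inequalities

Let $G\in\mathbb R^{m\times n}$, $\chi\in\mathbb R^m$, $\zeta\in\mathbb R^n$ and $\zeta_0\in\mathbb R$ have independent standard Gaussian entries. We use Gaussian concentration and the standard bounds

$$\mathbb P(\|\chi\|\ge\sqrt m+t)\le e^{-t^2/2},\qquad \mathbb P(\|\chi\|\le\sqrt m-t)\le e^{-t^2/2}. \tag{5}$$

**Proposition 1 (Gordon's comparison [20, 21]).** For $E\subset\mathbb R^n$ and $\psi:E\to\mathbb R$, let
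$$M_1=\inf_{e\in E}\{\psi(e)+\|Ge\|+\|e\|\zeta_0\},\qquad M_2=\inf_{e\in E}\{\psi(e)+\|e\|\|\chi\|+\langle\zeta,e\rangle\}.$$
Then $\mathbb P(M_1<t)\le\mathbb P(M_2<t)$ for all $t$. In particular, $\mathbb E\exp(-M_1)\le\mathbb E\exp(-M_2)$.

The general case follows from that of finite sets by monotone convergence, using a countable dense subset of the graph of $\psi$. Keeping $\zeta_0$ and taking exponential moments is the lifting idea of Stojnic [22].

**Lemma 1.** For $0<a<1$ and $\theta=(1-a)/\sqrt a$,
$$\mathbb E\exp(-\theta\sqrt m\|\chi\|)\le2(ae^{a-1})^{m/2}.$$

*Proof.* The density of $\|\chi\|$ is $s^{m-1}e^{-s^2/2}/(2^{m/2-1}\Gamma(m/2))$. We have $-s^2/2\le am/2-s\sqrt{am}$ and $\theta+\sqrt a=1/\sqrt a$. The expectation is therefore at most
$$\frac{e^{am/2}(a/m)^{m/2}\,\Gamma(m)}{2^{m/2-1}\,\Gamma(m/2)}.$$
Stirling's bounds show that this is at most $\sqrt2\,e^{1/12}(ae^{a-1})^{m/2}$. ∎

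## 3 Entropy of a Proximal Denoiser

### 3.1 General denoisers

**Definition 2 (Entropy).** The entropy of the denoiser at scale $\tau>0$ is

$$\mathcal H(\tau)=\ln\int_{\mathbb R^n}e^{-g(z)/\tau^2}\frac{dz}{(2\pi\tau^2)^{n/2}}. \tag{6}$$

When $g$ is half the squared distance to a set, the integral is the Shtarkov integral of universal coding, also known as the Wills functional [23].

For any center $x^\circ$, relation (3) gives the convex function

$$\Psi_{x^\circ}(q):=\sup_x\left\{\langle q,x-x^\circ\rangle-\phi(x)-\tfrac12\|x-x^\circ\|^2\right\}=\tfrac12\|q\|^2-g(x^\circ+q). \tag{7}$$

Consequently,

$$\mathbb E\exp\left(\Psi_{x^\circ}(\tau\zeta)/\tau^2\right)=e^{\mathcal H(\tau)}. \tag{8}$$

**Definition 3 (Adapted denoiser).** A proximal denoiser is *adapted* to a compact set $S$ if $g\ge\frac12\operatorname{dist}(\cdot,S)^2$.

For the parameterization $g(z)=\frac12\|z-N_\sigma(z)\|^2$ used in [1, 3], this inequality is automatic when the network $N_\sigma$ takes its values in $S$.

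For a probability measure $\mu$ with mean $\bar\mu$, write $\operatorname{Var}\mu=\int\|s-\bar\mu\|^2d\mu$. Set
$$\phi_S(x)=\tfrac12\min\{\operatorname{Var}\mu:\ \mu(S)=1,\ \bar\mu=x\},$$
with value $+\infty$ outside $\operatorname{conv}S$. This is the quadratic envelope [14] of the indicator of $S$.

**Proposition 2.** Let $D$ be adapted to $S$.

- (i) We have $\phi_S\le\phi\le\phi_S+\sup_S\phi$. In particular, $\operatorname{Im}D\subset\operatorname{conv}S$.
- (ii) If $S$ has $N$ points, then $\mathcal H(\tau)\le\ln N$ for all $\tau$. If $S$ is covered by $N$ balls of radius $\tau/\sqrt n$, then $\mathcal H(\tau)\le\ln N+2$.

*Proof.* **(i)** We have $h(z)\le\max_{s\in S}\{\langle z,s\rangle-\frac12\|s\|^2\}$. Taking conjugates, $h^*$ dominates the convex envelope of $\frac12\|\cdot\|^2$ restricted to $S$, which is $\phi_S+\frac12\|\cdot\|^2$. The upper bound is Jensen's inequality for $h^*$.

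**(ii)** Bound $\exp(-\operatorname{dist}(z,S)^2/2\tau^2)$ by a sum over the points or the balls. A point contributes $1$ to the integral. A ball contributes at most $\mathbb Ee^{\|\zeta\|/\sqrt n}\le e^{3/2}$. ∎

### 3.2 MMSE denoisers

Let $p$ be a prior with compact support $S$, and let
$$g_\sigma(z)=-\sigma^2\ln\int e^{-\|z-s\|^2/2\sigma^2}dp(s).$$
The function $h_\sigma$ is a log-Laplace transform, hence convex. Its gradient $D_\sigma$ is the MMSE denoiser [4]. Its Hessian is the posterior covariance divided by $\sigma^2$, so $D_\sigma$ is Lipschitz.

**Proposition 3.** The denoiser $D_\sigma$ is adapted to $S$ and satisfies $\mathcal H(\sigma)=0$. Let $\ell=-\ln p(\mathbb B(x^*,r))$ be finite, and let $u$ be the mean of $p$ conditioned on this ball. Then
$$g_\sigma(x^*)\le\sigma^2\ell+\tfrac12r^2,\qquad \phi_\sigma(u)\le\sigma^2\ell+\tfrac12r^2 .$$

*Proof.* The first two claims are immediate. Let $\mu$ be the conditioned measure. Restricting the integral to the ball and using Jensen's inequality gives
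$$g_\sigma(z)\le\sigma^2\ell+\tfrac12\int\|z-s\|^2d\mu=\sigma^2\ell+\tfrac12\operatorname{Var}\mu+\tfrac12\|z-u\|^2 .$$
Take $z=x^*$ for the first bound. For the second, use $\phi_\sigma(u)=\sup_z\{g_\sigma(z)-\frac12\|z-u\|^2\}$ and $\operatorname{Var}\mu\le r^2$. ∎

## 4 PnP under a Margin Condition

This section is deterministic. Let
$$T(x)=\lambda\|A(x-x^*)\|^2+\phi(x).$$
Given $0<\varepsilon\le\frac14$ and $r\ge0$, we say that the problem has *margin* $(\varepsilon,r)$ on a set $U$ if

$$T(x)\ge\left(\tfrac12+\varepsilon\right)\|x-x^*\|^2-r^2\qquad\text{for all }x\in U. \tag{9}$$

### 4.1 Accuracy of all stationary points

Put $u=D(x^*)$ and $w=u-x^*$. By (3), $\phi(u)+\frac12\|w\|^2=g(x^*)$. Define
$$\Xi=\sup_x\left\{\lambda\langle\xi,A(x-u)\rangle-\tfrac\varepsilon8\left(T(x)+\tfrac12\|x-x^*\|^2\right)\right\},$$
$$\Delta=\tfrac9\varepsilon g(x^*)+\tfrac\lambda{2\varepsilon}\|Aw\|^2+r^2+\Xi .$$
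For any noise, $\Xi\le\frac{2\lambda}\varepsilon\|\xi\|^2+\lambda\|\xi\|\|Aw\|$.

**Theorem 1 (Error bound).** Assume (9).

- (i) For every $z$ such that $x=D(z)\in U$,
$$\langle v(z),x-u\rangle\ge B(u,z)+\tfrac\varepsilon{16}\|x-u\|^2-\Delta. \tag{10}$$
- (ii) Every stationary point $x\in U$ satisfies $\|x-x^*\|^2\le32\Delta/\varepsilon+4g(x^*)$.

**Remark 1.** Testing stationarity in the direction of the signal is the approach of Loh and Wainwright [13]. Here the value of $\phi$ supplies the curvature that $f$ lacks on $\ker A$. No separability is needed.

*Proof.* **(i)** Let $e=x-x^*$. Since $B(x,z)=0$, relation (3) gives
$$\langle z-x,x-u\rangle=B(u,z)+\phi(x)-\phi(u)-\tfrac12\|e-w\|^2 .$$
Adding $\lambda\langle Ae-\xi,A(e-w)\rangle$, we get
$$\langle v(z),x-u\rangle=B(u,z)-g(x^*)+T(x)-\tfrac12\|e\|^2+\langle e,w\rangle-\lambda\langle Ae,Aw\rangle-\lambda\langle\xi,A(x-u)\rangle .$$
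Multiplying (9) by $1-\varepsilon$ yields
$$T(x)-\tfrac12\|e\|^2\ge\varepsilon T(x)+\tfrac\varepsilon4\|e\|^2-r^2.$$
The last three terms are controlled by
$$-\langle e,w\rangle\le\tfrac\varepsilon{16}\|e\|^2+\tfrac4\varepsilon\|w\|^2,\qquad \lambda\langle Ae,Aw\rangle\le\tfrac\varepsilon2T(x)+\tfrac\lambda{2\varepsilon}\|Aw\|^2,$$
$$\lambda\langle\xi,A(x-u)\rangle\le\Xi+\tfrac\varepsilon8T(x)+\tfrac\varepsilon{16}\|e\|^2 .$$
A term $\frac\varepsilon8\|e\|^2$ remains, and it is at least $\frac\varepsilon{16}\|x-u\|^2-\frac\varepsilon8\|w\|^2$. We conclude with $\|w\|^2\le2g(x^*)$.

**(ii)** Set $v(z)=0$ in (10) and use $\|e\|^2\le2\|x-u\|^2+2\|w\|^2$. ∎

### 4.2 Averaged ProxPnP-PGD

Consider the averaged form of PnP Proximal Gradient Descent (PGD),

$$x_k=D(z_k),\qquad z_{k+1}=\frac{c\,z_k+x_k-\lambda\nabla f(x_k)}{c+1}. \tag{11}$$

This is the normal map iteration [24, 25]. It calls the unmodified denoiser once per step.

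**Corollary 1 (Global linear recovery).** Assume (9) on $\operatorname{Im}D$, and let $D$ be $L_D$-Lipschitz. Take $c>0$ with $c\ge\lambda L_fL_D$, and set $\kappa=\min(1/c,\varepsilon/16)$. Let $\bar x_k$ be the average of $x_1,\dots,x_k$ with weights proportional to $(1+\kappa)^j$. For every $z_0$,
$$\|\bar x_k-u\|^2\le\frac{32}\varepsilon\left(\Delta+\frac{cB(u,z_0)+\frac12\|x_0-u\|^2}{(1+\kappa)^{k-1}}\right).$$

*Proof.* We use a Bregman three-point identity, as in [26]. Let $P=\operatorname{Id}-\lambda A^TA$ and
$$\mathcal B(x,z)=cB(x,z)+\tfrac12\langle P(x-D(z)),x-D(z)\rangle .$$
The choice of $c$ ensures that $0\le\mathcal B(x,z)\le cB(x,z)+\frac12\|x-D(z)\|^2$.

From (11), $v(z_{j+1})=c(z_j-z_{j+1})+P(x_j-x_{j+1})$. Expanding the definitions gives
$$\langle v(z_{j+1}),x_{j+1}-u\rangle=\mathcal B(u,z_j)-\mathcal B(u,z_{j+1})-\mathcal B(x_{j+1},z_j).$$
With (10), this implies
$$\tfrac\varepsilon{32}\|x_{j+1}-u\|^2\le\mathcal B(u,z_j)-(1+\kappa)\mathcal B(u,z_{j+1})+\Delta .$$
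Multiply by $(1+\kappa)^j$, sum over $0\le j<k$, and apply Jensen's inequality. ∎

### 4.3 Deterministic operators

The margin does not require $A$ to be random, or close to an isometry.

**Proposition 4.** Let $D$ be adapted to $S$, with $x^*\in S$. Let $k\ge2$ and $0<L_-\le L_+$. Assume that $\|Aq\|^2\le L_+\|q\|^2$ on $S-x^*$, and that $\|Aq\|^2\ge L_-\|q\|^2$ on sums of $k$ elements of $S-x^*$. If
$$\delta:=\frac{L_+-L_-}{(k-1)L_-}<\frac12,$$
then (9) holds on $\mathbb R^n$ for every $\lambda\ge1/L_-$, with $r=0$ and $\varepsilon=\min(\frac14,\frac12-\delta)$.

*Proof.* We use Maurey's sampling argument. Let $\mu$ attain $\phi_S(x)$, and put $e=x-x^*$ and $\varrho^2=\|e\|^2+2\phi_S(x)$. Apply the lower bound to the sum of $k$ independent copies of $s-x^*$, with $s\sim\mu$, and take expectations. This gives
$$(k-1)\|Ae\|^2+L_+\varrho^2\ge L_-\left((k-1)\|e\|^2+\varrho^2\right).$$
Thus $\lambda\|Ae\|^2\ge\|e\|^2-\delta\varrho^2$, and $T(x)\ge(1-\delta)\|e\|^2+(1-2\delta)\phi_S(x)$. ∎

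## 5 Restoration Capacity

In this section, $A$ is a Gaussian operator. The noise is independent of $A$ and satisfies $\|\xi\|^2\le m\nu^2$.

### 5.1 Recovery below the capacity

**Theorem 2 (No spurious stationary point).** Let $D$ be any proximal denoiser, $\lambda>\frac12$ and $0<r<\rho$. Let $H\ge0$ bound $\mathcal H(\tau)$ for all $\tau\ge r/\sqrt m$, and assume that
$$H\le(C(\lambda)-2\varepsilon)\,m$$
for some $\varepsilon>0$. Let $0<t\le m$. With probability at least $1-(12+33m\ln(\rho/r))e^{-\varepsilon m}-2e^{-t}$,

- (i) the problem has margin $(\varepsilon,r)$ on $\mathbb B(x^*,\rho)$;
- (ii) every stationary point $x$ in this ball satisfies
$$\|x-x^*\|^2\le\frac{K\lambda}{\varepsilon^2}\left(g(x^*)+r^2+\lambda\nu^2(H+t)\right). \tag{12}$$

**Remark 2.**

- (i) The ratio $\rho/r$ may be exponentially large in $m$. If $D$ is bounded, one chooses $\rho$ so that the ball contains $\operatorname{Im}D$. The theorem then covers all stationary points, and Corollary 1 applies when $D$ is Lipschitz.
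- (ii) For the MMSE denoiser of the uniform prior on *any* set $S$ of $N$ images, one can take $H=\ln N$. Moreover, $g(x^*)\le\frac12\operatorname{dist}(x^*,S)^2+\sigma^2\ln N$. Neither $n$ nor the distances between the images appear.

The proof rests on an estimate for one thin shell.

**Lemma 2.** Let $\lambda>\frac12$, $a=\max(\frac12,\frac1{2\lambda})$ and $\theta=(1-a)/\sqrt a$. Fix $x^\circ\in\mathbb R^n$, $\tau>0$, $0<\varepsilon\le\frac14$ and $\ell\ge0$, with $\ell=0$ if $\lambda<1$. Put $d=\theta\tau\sqrt m$. The probability that some $x=x^\circ+e$ satisfies

$$d^2\le\|e\|^2\le\left(1+\tfrac1m\right)d^2,\qquad \lambda\|Ae\|^2+\phi(x)\le\left(\tfrac12+\varepsilon\right)\|e\|^2+\tau^2\ell \tag{13}$$

is at most $11\exp(\mathcal H(\tau)+\ell+\varepsilon m-mC(\lambda))$.

*Proof.* All suprema are over the points of the shell where $\phi$ is finite. There, $\theta^2m\le\|e\|^2/\tau^2\le\theta^2(m+1)$. Let $G=\sqrt mA$ and
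$$Z=\sup\exp\left(-\phi(x)/\tau^2-\|Ge\|/\tau\right).$$

*The mean of $Z$.* Apply Proposition 1 to the vectors $e/\tau$, with $\psi=\phi(x)/\tau^2$. Restricting to the event $\zeta_0\le0$,
$$\mathbb E\exp(-M_1)\ge\mathbb EZ\cdot\mathbb E\left[\exp(-\theta\sqrt m\,\zeta_0)\mathbf 1_{\zeta_0\le0}\right]\ge\tfrac12\exp(\theta^2m/2)\,\mathbb EZ .$$
By (7), (8) and the symmetry of $\zeta$,
$$\mathbb E\exp(-M_2)\le\exp\left(\theta^2(m+1)/2+\mathcal H(\tau)\right)\mathbb E\exp(-\theta\sqrt m\|\chi\|).$$
Since $\theta^2\le\frac12$, Lemma 1 gives
$$\mathbb EZ\le4\exp\left(\tfrac14+\mathcal H(\tau)+\tfrac m2(a-1+\ln a)\right).$$

*The value of $Z$ on the event (13).* Let $x$ satisfy (13), and set
$$b=\frac{\phi(x)-\tau^2\ell}{d^2},\qquad s=\frac{\|Ae\|}d,\qquad \kappa=(1+2\varepsilon)\left(1+\tfrac1m\right).$$
Then $b+\lambda s^2\le\kappa/2$ and $-\ln Z\le\ell+m(\theta^2b+\theta s)$. We claim that
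$$\theta^2b+\theta s\le\kappa\Theta,\qquad \Theta:=\begin{cases}\frac14+\frac1{4\lambda},&\lambda\ge1,\\ 1-a,&\lambda<1.\end{cases}$$

For $\lambda\ge1$, this follows from $\theta^2=\frac12$ and $\theta s\le\theta^2\lambda s^2+\frac1{4\lambda}$.

For $\lambda<1$, we have $b\ge0$. Replacing $(b,s)$ by $(b/\kappa,s/\sqrt\kappa)$ reduces the claim to $\kappa=1$, where $s\le\sqrt a$. The function $\theta^2(\frac12-\lambda s^2)+\theta s$ increases on $[0,\sqrt a]$ because $a\ge\frac12$. Its value at $\sqrt a$ is $1-a$, which proves the claim.

As $\Theta\le\frac12$, we obtain $-\ln Z\le\ell+m\Theta+\varepsilon m+\frac34$. In both cases,
$$\Theta+\tfrac12(a-1+\ln a)=-C(\lambda).$$
Markov's inequality concludes the proof, since $4\exp(1)<11$. ∎

*Proof of Theorem 2.* Note that $\varepsilon<\frac14$ and $H\le m$.

**(i)** Inequality (9) is trivial for $\|x-x^*\|\le r$. The rest of the ball is covered by at most $1+3m\ln(\rho/r)$ shells with inner radii $d_j=r(1+1/m)^{j/2}$. The corresponding scales satisfy $\tau_j\ge r/\sqrt m$. Apply Lemma 2 to each shell, with $x^\circ=x^*$ and $\ell=0$.

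**(ii)** We bound $\Delta$. By (5), $\|Aw\|\le2\|w\|$ except with probability $e^{-m/2}$. Since $T\ge\phi$,

$$\Xi\le\tfrac\varepsilon8\Psi_{x^*}(q)-\lambda\langle A^T\xi,w\rangle,\qquad q=\tfrac{8\lambda}\varepsilon A^T\xi. \tag{14}$$

Given $\xi$, the entries of $A^T\xi$ are independent centered Gaussians with common variance at most $\nu^2$. Hence, except with probability $e^{-t}$,
$$-\lambda\langle A^T\xi,w\rangle\le\lambda\nu\|w\|\sqrt{2t}\le g(x^*)+\lambda^2\nu^2t.$$

Let $\tau=\max(8\lambda\nu/\varepsilon,\,r/\sqrt m)$. Convexity of $\Psi_{x^*}$, Jensen's inequality and (8) give $\mathbb E\exp(\Psi_{x^*}(q)/\tau^2)\le e^H$. Therefore $\Psi_{x^*}(q)\le\tau^2(H+t)$ except with probability $e^{-t}$. Altogether,
$$\Delta\le\frac{K\lambda}\varepsilon\left(g(x^*)+r^2+\lambda\nu^2(H+t)\right),$$
and Theorem 1 gives (12). ∎

### 5.2 Threshold in terms of Gaussian width

For continuous models, a scale-free measure of complexity is convenient. For $x^*\in S$ and $S\ne\{x^*\}$, let
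$$\Omega(q)=\sup_{s\in S\setminus\{x^*\}}\frac{\langle q,s-x^*\rangle_+}{\|s-x^*\|},\qquad \omega=\mathbb E\,\Omega(\zeta).$$
Set $W(\lambda)=0$ for $\lambda\le\frac12$, and otherwise

$$W(\lambda)=\min_{0\le s\le1/\sqrt{2\lambda}}\frac{1-s}{\sqrt{2(1-\lambda s^2)}}=\begin{cases}1-1/\sqrt{2\lambda},&\frac12<\lambda\le2,\\ \sqrt{(1-1/\lambda)/2},&\lambda\ge2.\end{cases} \tag{15}$$

The second equality holds because the derivative of the quotient has the sign of $\lambda s-1$.

**Theorem 3.** Let $D$ be adapted to $S$, with $x^*\in S$. Let $0<\varepsilon\le\frac14$ and $t>0$, and assume that $\omega\le(W(\lambda)-2\varepsilon)\sqrt m$. With probability at least $1-5e^{-\varepsilon^2m/8}-2e^{-t}$, the problem has margin $(\varepsilon,0)$ on $\mathbb R^n$, and every stationary point satisfies (12) with $r=0$ and $H=\omega^2$.

**Remark 3.** Gordon's theorem [20] guarantees that $x^*$ is identifiable in $S$ from about $\omega^2$ measurements. For large $\lambda$, about twice as many remove all spurious stationary points.

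For example, let $S$ lie in the range of a ReLU generator with $k$ inputs, $L$ layers and $M$ neurons per layer. The counting argument of [27] gives $\omega^2=O(kL\ln M)$. No assumption on the weights is needed.

*Proof.* Since $D$ is adapted, (7) gives $\Psi_{x^*}\le\frac12\Omega^2$. Let $x\in\operatorname{dom}\phi$ with $e=x-x^*\ne0$, and let $\varrho=(\|e\|^2+2\phi(x))^{1/2}$. Then $\langle q,e\rangle\le\frac12\varrho^2+\frac12\Omega(q)^2$ for all $q$. By homogeneity, $\langle q,e\rangle\le\varrho\,\Omega(q)$.

Apply Proposition 1 to the vectors $e/\varrho$, which lie in the unit ball, with $\psi=-\sqrt m\|\cdot\|$. We have $M_2\ge-(\sqrt m-\|\chi\|)_+-\Omega(-\zeta)$, and $\Omega$ is $1$-Lipschitz. Conditioning on $\zeta_0\le0$ costs a factor $2$. Thus, except with probability $4e^{-\varepsilon^2m/8}$,
$$\|e\|\le\|Ae\|+(W(\lambda)-\varepsilon)\varrho\qquad\text{for all such }x .$$

Let $\kappa=\max(1,\sqrt{2T(x)}/\|e\|)$, $s=\|Ae\|/(\kappa\|e\|)$ and $b=\phi(x)/(\kappa\|e\|)^2$. Then $b+\lambda s^2\le\frac12$, and (15) implies $s+W(\lambda)\sqrt{1+2b}\le1$. It follows that
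$$\kappa\|e\|\ge\|Ae\|+W(\lambda)\varrho\ge(1+\varepsilon)\|e\|.$$
Hence $T(x)\ge(\frac12+\varepsilon)\|e\|^2$.

The bound on $\Delta$ is obtained from (14) as before. Now we use $\Psi_{x^*}(q)\le\frac12(8\lambda\nu/\varepsilon)^2(\omega+\sqrt{2t})^2$, which fails with probability at most $e^{-t}$. ∎

### 5.3 Spurious minimizers above the capacity

**Theorem 4 (Sharpness).** Let $\lambda>0$, and fix either $R>C(\lambda)$ or $\omega_0>W(\lambda)$. There are constants $c,c'>0$ with the following property. For all large $m$ and all $n\ge c'm$, there is a finite set $S\subset\mathbb R^n$, made of $x^*=0$ and unit vectors, such that:

- (i) $\ln|S|\le Rm$ in the first case, and $\omega\le\omega_0\sqrt m$ in the second;
- (ii) with probability tending to $1$ as $m\to\infty$, for noiseless data and every denoiser adapted to $S$ with $\max_S\phi\le c$, the functional $F$ has a local minimizer $x$ with $\|x-x^*\|>\frac12$.

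**Remark 4.** By Proposition 3, the theorem applies to the MMSE denoiser of a prior that puts mass $\frac12$ on $x^*$ and is uniform on the rest of $S$, whenever $\sigma^2\ln(2|S|)\le c$. Below the thresholds, the error bounds of Theorems 2 and 3 for such denoisers can be made arbitrarily small by decreasing $\sigma$ and $r$. Both thresholds are therefore exact. Table 1 gives some values.

| $\lambda$ | $\le1/2$ | $3/4$ | $1$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $m/\log_2N$ | $\infty$ | 19.2 | 7.18 | 3.13 | 2.44 | 2 |
| $m/\omega^2$ | $\infty$ | 29.7 | 11.7 | 4 | 2.67 | 2 |

*Table 1. Critical number of measurements for models with $N$ images, or with width $\omega$.*

**Remark 5.** The relaxed denoiser $\gamma D+(1-\gamma)\operatorname{Id}$ of [1], with $\gamma<1$, allows a large $\lambda$ but does not have the same effect. Let $x$ be a fixed point of the relaxed scheme, with denoiser input $z$. Put $x'=D(z)$ and $\eta=\frac\lambda\gamma(y-Ax)$. Then $z=x'+A^T\eta$ and $x=x'+(1-\gamma)A^T\eta$, so that
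$$x'=D\left(x'+A^T\Lambda(y-Ax')\right),\qquad \Lambda=\left(\tfrac\gamma\lambda\operatorname{Id}+(1-\gamma)AA^T\right)^{-1}.$$
For $n\gg m$, the effective parameter $\Lambda$ is at most about $m/((1-\gamma)n)$, however large $\lambda$ is.

*Proof of Theorem 4.* **Step 1: a barrier.** Let $S=\{0\}\cup S'$, where $S'$ is a finite set of unit vectors. Define
$$Q(x)=\|x\|^2-\lambda\|Ax\|^2,\qquad Q^*=\max_{\operatorname{conv}S'}Q\le1 .$$
We show that (ii) holds with $c=\delta^2/4$ whenever $Q^*\ge\frac12+\delta$, with $\delta>0$.

For $x\in\operatorname{conv}S$, let $t(x)$ be the least mass given to $S'$ by a measure on $S$ with mean $x$. This polyhedral function is continuous on $\operatorname{conv}S$. Since $y=0$,
$$F_S:=\lambda f+\phi_S=\tfrac12(t-Q),\qquad Q\le t^2Q^* .$$
By Proposition 2, $F_S\le F\le F_S+c$.

A maximizer of $Q$ on $\operatorname{conv}S'$ has $t=1$ and $F_S=\frac12(1-Q^*)$. On the level set $t=t_0:=1/(2Q^*)<1$, we have $F_S\ge1/(8Q^*)$. The gap between these two values is $(2Q^*-1)^2/(8Q^*)\ge\delta^2/2>c$.

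A minimizer $x$ of $F$ on the compact set $\{t\ge t_0\}$ therefore satisfies $F_S(x)<1/(8Q^*)$ and $t(x)>t_0$. It is a local minimizer of $F$. Moreover,
$$\|x\|^2\ge Q(x)>t_0-\frac1{4Q^*}\ge\frac14 .$$

**Step 2: the parameters.** We choose $0<a\le1$ and $b,\alpha,\beta>0$ with $\alpha^2+\beta^2=1$ and

$$\alpha^2-\lambda(\alpha\sqrt a-\beta b)_+^2>\tfrac12. \tag{16}$$

In the first case, take $a=\min(1,\max(\frac12,\frac1{2\lambda}))$. Take $b^2$ slightly larger than $(a-\frac1{2\lambda})_+$, so that $\frac12(a-1-\ln a+b^2)<R$. This is possible by (2). With $\beta/\alpha=2\lambda b\sqrt a/(1+2\lambda b^2)$, we get
$$\beta^2+2\lambda(\alpha\sqrt a-\beta b)^2=\frac{2\lambda a}{1+2\lambda b^2}\,\alpha^2<\alpha^2,$$
which is (16).

In the second case, take $a=1$ and fix $\omega_1\in(W(\lambda),\omega_0)$. If $\lambda>\frac12$, let $s$ minimize (15) and put $\alpha_0=(2(1-\lambda s^2))^{-1/2}\le1$. If $\lambda\le\frac12$, put $\alpha_0=1$. In both situations,
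$$\alpha_0^2-\lambda(\alpha_0-W(\lambda))^2\ge\tfrac12,\qquad \alpha_0>W(\lambda).$$
Hence (16) holds with $\alpha$ slightly smaller than $\alpha_0$ and $b=\omega_1/\beta$.

**Step 3: the set.** Let $k=\lfloor n/2\rfloor$, $N_1=\lceil e^{m(a-1-\ln a)/2}\rceil$ and $N_2=\lceil e^{mb^2/2}\rceil$. Draw independent standard Gaussian vectors $\zeta_i,\zeta'_j\in\mathbb R^k$ for $i\le N_1$ and $j\le N_2$. Let $s_i,s'_j$ be their normalizations, and set
$$S'=\{(\alpha s_i,\beta s'_j)\}_{i,j},$$
adding a zero coordinate if $n$ is odd. Claim (i) is clear in the first case. In the second, $N_1=1$ and $\omega\le1+\beta\sqrt{2\ln(N_2+1)}=\omega_1\sqrt m+O(1)$.

Let $A_1,A_2$ be the two $m\times k$ blocks of $A$. Write $A_l=\sqrt{k/m}\,V_lU_l$, where $V_l$ is square and $U_l$ has orthonormal rows. The vectors $\chi_i=U_1\zeta_i$ and $\chi'_j=U_2\zeta'_j$ are independent and standard Gaussian in $\mathbb R^m$.

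Fix a small $\eta>0$, then $c'$ large enough. The following three events have probability tending to $1$.

- The singular values of $V_1,V_2$ and all the ratios $\|\zeta_i\|/\sqrt k$, $\|\zeta'_j\|/\sqrt k$ lie in $[1-\eta,1+\eta]$. This follows from the usual singular value bounds and from (5), since $\ln(N_1+N_2)=O(m)$.
- Some $i$ satisfies $\|\chi_i\|^2\le(a+\eta)m$. For $a<1$, this follows from Cramér's theorem, whose rate function here is $\frac12(a-1-\ln a)$. For $a=1$, it is the law of large numbers.
- For every unit vector $q$, some $j$ satisfies $\langle q,\chi'_j\rangle\ge(b-2\eta)\sqrt m$.

The third event is the classical estimate for Gaussian polytopes [28]. For a fixed $q$, the probability that all $\langle q,\chi'_j\rangle$ are below $(b-\eta)\sqrt m$ is doubly exponentially small in $m$. With high probability, $\max_j\|\chi'_j\|=O(\sqrt m)$, so a union bound over a net of size $e^{O(m)}$ suffices.

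On these events, $\|A_1s_i\|\le\sqrt a+O(\eta)$ for some $i$. Comparing support functions shows that $\operatorname{conv}\{A_2s'_j\}$ contains the centered ball of radius $b-O(\eta)$. There is thus $x\in\operatorname{conv}S'$ with
$$\|x\|\ge\alpha,\qquad \|Ax\|\le(\alpha\sqrt a-\beta b)_++O(\eta).$$
For small $\eta$, (16) gives $Q^*\ge\frac12+\delta$ with a fixed $\delta>0$. By Fubini's theorem, one realization of $S'$ has this property with probability tending to $1$ over $A$. ∎

## 6 PnP with the MMSE Denoiser

### 6.1 Arbitrary priors

Theorem 2 uses the entropy at all large scales, and this may be large for a prior with full-dimensional support. However, $\mathcal H(\sigma)=0$ for every MMSE denoiser. This suggests decreasing $\sigma$ along the iterations, a common practice whose convergence is studied in [29]. We use the implicit scheme

$$x_k=D_{\sigma_k}\left(x_{k-1}-\lambda\nabla f(x_k)\right). \tag{17}$$

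Its unique solution is $x_k=D_{\sigma_k}(x_{k-1}+A^T\eta)$, where $\eta$ minimizes
$$h_{\sigma_k}(x_{k-1}+A^T\eta)-\langle\eta,y\rangle+\tfrac1{2\lambda}\|\eta\|^2 .$$
This function is smooth and strongly convex. Its gradient costs one call to the denoiser.

**Theorem 5 (Capacity for arbitrary priors).** Let $p$ be a compactly supported prior, $A$ a Gaussian operator, $\lambda\ge1$ and $r,\varepsilon>0$. Assume that
$$\ell:=-\ln p(\mathbb B(x^*,r))\le(C(\lambda)-2\varepsilon)\,m .$$
Fix $x_0$ and $d_0\ge\|x_0-x^*\|+r$. Set $d_k=d_0(1+\varepsilon/2)^{-k}$ and $\sigma_k=d_k\sqrt{2/m}$, and let $J$ satisfy $d_J\ge8\sqrt\lambda\,r/\varepsilon$. With probability at least $1-(11J+1)e^{-\varepsilon m}$, for every noise with $\|\xi\|\le r$,
$$\|x_k-x^*\|\le d_k+r\qquad\text{for all }k\le J .$$

**Remark 6.** The largest admissible $J$ is $O(\varepsilon^{-1}\ln(d_0/r))$ and gives an error of at most $10\sqrt\lambda\,r/\varepsilon$.

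Suppose that $N$ balls of radius $r/2$ carry mass $1-\delta$. Then $\ell\le\ln(N/\delta)$ with probability at least $1-2\delta$ over $x^*\sim p$. We thus obtain a guarantee of the type proved in [18] for posterior sampling, using only convex subproblems. For large $\lambda$, the number of measurements approaches $2\log_2(N/\delta)$.

*Proof.* Let $u$ be as in Proposition 3, so that $\|u-x^*\|\le r$. Put $\xi'=y-Au$. By (5), $\|\xi'\|\le3r$ except with probability $e^{-m/2}$.

Apply Lemma 2 with $x^\circ=u$, $\tau=\sigma_k$ and $\theta=1/\sqrt2$. Except with probability $11Je^{-\varepsilon m}$, for all $1\le k\le J$ and all $\|e\|=d_k$,

$$T_k(e):=\lambda\|Ae\|^2+\phi_{\sigma_k}(u+e)>\left(\tfrac12+\varepsilon\right)d_k^2+\sigma_k^2\ell. \tag{18}$$

We prove by induction that $\|x_k-u\|\le d_k$. This holds for $k=0$. Suppose that it first fails at step $k$, and write $x_k=u+te$ with $\|e\|=d_k$ and $t>1$.

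The function $\psi=\phi_{\sigma_k}+\frac12\|\cdot-u\|^2$ is convex. By (17), $x_{k-1}-u-\lambda\nabla f(x_k)\in\partial\psi(x_k)$. Therefore
$$\psi(u+e)-\psi(u)\le\frac{\psi(x_k)-\psi(u)}t\le d_{k-1}d_k-\lambda\|Ae\|^2+\lambda\langle\xi',Ae\rangle .$$
We have $\lambda\langle\xi',Ae\rangle\le\frac\varepsilon6T_k(e)+\frac{3\lambda}{2\varepsilon}\|\xi'\|^2$. With Proposition 3, this gives
$$\left(1-\tfrac\varepsilon6\right)T_k(e)\le\left(\tfrac12+\tfrac\varepsilon2\right)d_k^2+\sigma_k^2\ell+\tfrac{14\lambda}\varepsilon r^2 .$$
The right-hand side of (18) is at most $\frac32d_k^2$, since $\sigma_k^2\ell\le d_k^2\ln2$. Combining the two bounds on $T_k(e)$ yields $\frac\varepsilon4d_k^2<14\lambda r^2/\varepsilon$. This contradicts the choice of $J$. ∎

### 6.2 Comparison with the Bayes estimator

We return to a fixed denoiser and a deterministic operator. Let $x^*\sim p$, with compact support $S$, and let $\xi\sim\mathcal N(0,\nu^2\operatorname{Id})$ be independent of $x^*$. Denote by $\operatorname{MMSE}(\nu)$ the Bayes risk of this inverse problem. Assume that, for all $q,q'\in S-S$,

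$$|\langle Aq,Aq'\rangle-\langle q,q'\rangle|\le\delta\|q\|\|q'\|. \tag{19}$$

**Theorem 6 (All stationary points are nearly Bayes optimal).** Assume (19) with $0<\delta\le\frac1{16}$. Set $\lambda=1+\sqrt\delta$, $\kappa=\lambda/(1-5\delta)$ and $\sigma^2=\lambda\kappa\nu^2$. For the denoiser $D_\sigma$,
$$\mathbb E\sup_{x\text{ stationary}}\|x-x^*\|^2\le(1+16\sqrt\delta)\operatorname{MMSE}(\kappa\nu).$$

**Remark 7.** Both losses vanish as $\delta\to0$, uniformly over priors and dimensions. A link between Bayesian and penalized estimation was derived heuristically in [19] for separable log-concave priors.

*Proof.* Translate the prior so that $x^*=0$ for the realization at hand. Let $\pi$ be the posterior given the noisier data $Ax^*+\kappa\xi$. Let $x$ be stationary. It is the mean of the denoising posterior $\mu$ at the input $(\operatorname{Id}-\lambda A^TA)x+\lambda A^T\xi$.

Our choice of $\sigma$ cancels the noise in the ratio of these two measures:
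$$\sigma^2\ln\frac{d\mu}{d\pi}(s)=-\Phi(s)+\langle s,(\operatorname{Id}-\lambda A^TA)x\rangle+\text{const},$$
where $\Phi(s)=\frac12\|s\|^2-\frac{1-5\delta}2\|As\|^2$. By (19), $2\delta\|s\|^2\le\Phi(s)\le3\delta\|s\|^2$ on $S$.

Let $\varrho_\mu^2$ and $\varrho_\pi^2$ be the second moments of $\mu$ and $\pi$. The symmetrized relative entropy $\int\ln(d\mu/d\pi)\,d(\mu-\pi)$ is nonnegative, so
$$2\delta\varrho_\mu^2\le3\delta\varrho_\pi^2+\langle x-\bar\pi,(\operatorname{Id}-\lambda A^TA)x\rangle .$$
Integrating (19) against $\mu\otimes\mu$ and $\pi\otimes\mu$ bounds the last term by
$$-\sqrt\delta\,\langle x-\bar\pi,x\rangle+\lambda\delta(\varrho_\mu^2+\varrho_\mu\varrho_\pi)\le-\tfrac{\sqrt\delta}2\left(\|x\|^2-\|\bar\pi\|^2\right)+\tfrac{\lambda\delta}2\left(3\varrho_\mu^2+\varrho_\pi^2\right).$$
Since $\lambda\le\frac54$, we obtain $\|x\|^2\le\|\bar\pi\|^2+8\sqrt\delta\,\varrho_\pi^2$.

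The right-hand side does not depend on $x$. In the original coordinates, $\mathbb E\|\bar\pi-x^*\|^2=\operatorname{MMSE}(\kappa\nu)$ and $\mathbb E\varrho_\pi^2=2\operatorname{MMSE}(\kappa\nu)$, which concludes the proof. ∎

## 7 Conclusion

We have computed the number of Gaussian measurements at which PnP with a proximal denoiser loses its spurious stationary points, as a function of $\lambda$. The capacity is zero on the classical range $\lambda L_f<2$ and tends to half a bit per measurement. Below it, convergence to a stationary point becomes a guarantee of reconstruction.

The thresholds are sharp in the worst case over models of given entropy or width, and a particular model may need fewer measurements. Sharpness is proved for adapted denoisers at a fixed noise level. We do not claim it for other regularizers or for the scheme (17). For deterministic operators, Proposition 4 is only a sufficient condition. We report no experiments, and certifying the entropy (6) of a trained network remains open.
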